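# Global minimization of a maximum of m cones from function values, with error O(√(n log m))

Claude

*Autonomous unpublished manuscript*

**Abstract** This paper studies global minimization over $[0,1]^n$ of a maximum of $m$ separable functions with 1-Lipschitz terms, such as cones in the $\ell_1$ norm. The pieces are unknown and may be nonconvex, and only values of the maximum are available. The known error bounds for the weak subgradient method are informative only when the supporting cones are nearly flat. We show that a bound on the number of cones can replace flatness. For $n,m\ge2$, a randomized method that uses $O(n^{5/2}\log n)$ values, and does not know $m$, has expected error at most $13\sqrt{n\ln m}$. For $n^{10}\le m\le e^n$, every method with at most $m^{1/4}/4$ queries has worst-case expected error at least $\sqrt{n\ln m}/40$. Hence polynomially many values give error $o(n)$ exactly when $\ln m=o(n)$. We also prove that the original weak subgradient method, with random sign vectors and suitable parameters, reaches error $o(n)$ in the same range. The iteration bound for that method is a polynomial of very high degree.

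**Keywords** weak subgradient · global optimization · nonsmooth optimization · derivative-free method · oracle complexity

**Mathematics Subject Classification** 90C26 · 90C56 · 90C60 · 65K05

## 1 Introduction

The subject of this paper is the global solution of the problem

$$f^*=\min_{x\in\mathbb X}f(x),\qquad \mathbb X=[0,1]^n, \tag{1}$$

where $f$ is nonsmooth, nonconvex and accessible only through its values. We scale $f$ so that $|f(x)-f(y)|\le\|x-y\|_1$. Every feasible point then has error at most $n$. The aim is to decide when polynomially many evaluations give a much smaller error.

Azimov and Gasimov [4] replaced supporting hyperplanes by supporting cones $a+\langle v,x\rangle-c\|x-z\|$, and called the pair $(v,c)$ a weak subgradient. Dinc Yalcin and Kasimbeyli [13] built a projected subgradient method on this notion, estimating $v$ by discrete gradients [5]. In their experiments the method often finds global minima. Their error bounds, however, contain the product of the scalar $c$ and the diameter of $\mathbb X$, so they say little unless the cones are nearly flat. Some restriction is unavoidable, because general Lipschitz functions require exponentially many evaluations [19].

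Here we restrict the number of cones. In [13, Section 3], the directional derivative is modelled by a finite maximum of $\ell_1$ cones. We impose this form on the objective itself, and allow different vertices and scalars:

$$f(x)=\max_{1\le i\le m}\{a_i+\langle v_i,x\rangle-c_i\|x-z_i\|_1\},\qquad c_i\ge0,\quad \|v_i\|_\infty+c_i\le1. \tag{2}$$

An $\ell_1$ cone is a sum of functions of one variable. Our upper bounds use only this property and the Lipschitz bound, so they also cover maxima of arbitrary separable functions with 1-Lipschitz terms. For $n,m\ge2$, the results are as follows.

- For each $\varepsilon\in(0,1]$, a randomized method with $O(n\varepsilon^{-3}\ln(2/\varepsilon))$ evaluations has expected error at most $6(\varepsilon n+\varepsilon^{-1}\ln m)$ (Theorem 1). This gives error $13\sqrt{n\ln m}$ with $O(n^{5/2}\ln n)$ evaluations.
- For $n^{10}\le m\le e^n$, the order $\sqrt{n\ln m}$ cannot be improved with $m^{1/4}/4$ queries, even if each query reveals an active cone (Theorem 3).
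- The method of [13], with random signs and a large scalar parameter, has error $o(n)$ after polynomially many iterations when $\ln m=o(n)$ (Theorem 2).

For example, a maximum of $e^{\sqrt n}$ unknown cones can be minimized within $13n^{3/4}$ in polynomial time.

The closest earlier results assume access to the separable pieces. Linear relaxation followed by randomized rounding [21] then gives error $O(\sqrt{n\log m})$. The Shapley–Folkman theorem gives better bounds when $m$ is small (see [2,12,14,17,24]). Bonnans et al. [7] treat smooth convex functions of separable sums by randomization and best responses. Among methods based on Langevin dynamics, there are global results for smooth mean-field objectives [10] and certain block-separable functions [20]. To our knowledge, no polynomial bound for (2) from values of $f$ alone was known.

The difficulty is that local information does not reveal the shape of the active piece away from the query point, while a long move may change the active piece. We overcome it by averaging over a product distribution. The resulting one-dimensional functions differ from the terms of a single mixture of the pieces by errors that have weak subgradients $(0,c)$. The mean squares of these scalars sum to at most $2\ln m$, however steep the original cones are within the scaling (2).

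Several tools are borrowed. Searching over product distributions is the idea of the cross-entropy method [22]. Bounding the influence of a selected index by its entropy appears in [23] and, for Gibbs measures, in [3]. Our correction term combines inverse-probability exploration [1] with chaining [15], and the update is the exponential weights rule [8]. Section 4.2 views the method of [13] as a noisy descent, as in [16], and uses approximate stationarity in place of mixing, as in [6,18].

Section 2 introduces the function class. Section 3 constructs the search direction, and Section 4 analyses the two methods. Section 5 proves the lower bound, and Section 6 concludes.

## 2 Weak Subdifferential and Separable Supports

Throughout, $n,m\ge2$. Up to the end of Section 4.1, the feasible set may be any product $\mathbb X=\mathbb X_1\times\dots\times\mathbb X_n$ of known nonempty compact subsets of $[0,1]$. In particular, binary variables are allowed.

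**Definition 1** [4] A pair $(v,c)$ with $c\ge0$ is a weak subgradient of a function $h$ at $x$ if $h(y)\ge h(x)+\langle v,y-x\rangle-c\|y-x\|_1$ for all $y$ in the domain of $h$.

**Assumption 1** *There are functions $F_i(x)=\sum_{j=1}^nF_{ij}(x_j)$, $i=1,\dots,m$, with every $F_{ij}$ 1-Lipschitz, and a Borel map $\omega$ from $\mathbb X$ to the probability vectors in $\mathbb R^m$, such that*

$$f(y)\ge f(x)+\sum_{i=1}^m\omega_i(x)\big(F_i(y)-F_i(x)\big)\qquad\text{for all }x,y\in\mathbb X. \tag{3}$$

The algorithms have no access to the $F_i$ or to $\omega$. Note that (3) implies $|f(x)-f(y)|\le\|x-y\|_1$.

**Remark 1** If $f=\max_iF_i$, let $\omega(x)$ be the unit mass at the first active index. This covers (2).

Assumption 1 also covers $f=\Phi(S_1,\dots,S_d)$, where the $S_l$ are separable with 1-Lipschitz terms and $\Phi:\mathbb R^d\to\mathbb R$ is convex and 1-Lipschitz in the maximum norm. Indeed, the least-norm subgradient of $\Phi$ is a Borel map into the unit $\ell_1$ ball. Thus (3) holds with the $m=2d$ functions $\pm S_l$.

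**Illustrative Example 1** For convenience, work on $[-1,1]^n$ with $n$ even. Fix a vertex $z$ with coordinate sum zero, and consider the maximum of two cones

$$f(u)=\Big|\sum_ju_j\Big|-\|u\|_1-\tfrac14\langle z,u\rangle .$$

Every vertex with coordinate sum zero is a strict local minimizer, and cannot be improved by changing one coordinate. Yet $f(-z)-f(z)=n/2$. Moreover, $f(z)+f(-z)-2f(0)=-2n$, so every weak subgradient at the origin has $c\ge1$.

We write $\mathcal L(I\mid X)$ for the conditional law of $I$ given $X$. The next lemma is standard.

**Lemma 1** *Let $I$ be a random variable with at most $m$ values, and let $X=(X_1,\dots,X_n)$ be a random vector. Then*

$$\sum_j\mathbb E\big\|\mathcal L(I\mid X_1,\dots,X_j)-\mathcal L(I\mid X_1,\dots,X_{j-1})\big\|_1^2\le2\ln m .$$

*If the $X_j$ are independent, then also $\sum_j\mathbb E\|\mathcal L(I\mid X_j)-\mathcal L(I)\|_1^2\le2\ln m$.*

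*Proof* Let MI denote mutual information (see [11]). By Pinsker's inequality, the $j$th term of the first sum is at most $2\,\mathrm{MI}(I;X_j\mid X_1,\dots,X_{j-1})$. By the chain rule, these bounds add up to $2\,\mathrm{MI}(I;X)\le2\ln m$. Under independence,

$$\mathrm{MI}(I;X_j)\le\mathrm{MI}(I,X_1,\dots,X_{j-1};X_j)=\mathrm{MI}(I;X_j\mid X_1,\dots,X_{j-1}),$$

and the second claim follows in the same way. □

## 3 Approximation of Weak Subgradients by Averaging

Let Assumption 1 hold. Fix $\varepsilon\in(0,1]$, and let $M=2^s$ be the least power of two with $M\ge2/\varepsilon$. For $l=0,\dots,s$, partition $[0,1]$ into $2^l$ dyadic intervals $Q$ of length $|Q|=2^{-l}$, all half-open except the last. Let $\Gamma_j$ contain one point of $\mathbb X_j$ from each interval of length $1/M$ that meets $\mathbb X_j$. Put $\Gamma=\prod_j\Gamma_j$.

We denote by $x[j,y]$ the point $x$ with its $j$th coordinate replaced by $y$. Functions and distributions on $\Gamma_j$ are treated as vectors, and $\delta_y$ is the unit mass at $y$.

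Let $p_j$ be a strictly positive distribution on $\Gamma_j$, and let $X$ have independent coordinates $X_j\sim p_j$. Define

$$\psi_j(y)=\mathbb Ef(X[j,y]),\qquad y\in\Gamma_j .$$

These functions can be estimated from values of $f$.

For the analysis only, draw an index $I$ with conditional law $\omega(X)$ given $X$. Let $\Lambda$ be its law, and let $\Lambda^{j,y}$ be its law given $X_j=y$. Put

$$\phi_j=\sum_i\Lambda_iF_{ij},\qquad c_j(y)=\|\Lambda^{j,y}-\Lambda\|_1\in[0,2].$$

**Proposition 1** *The following statements hold.*

*(a) For each $y\in\Gamma_j$, the pair $(0,c_j(y))$ is a weak subgradient at $y$ of the function $\psi_j-\phi_j$ on $\Gamma_j$.*

*(b) $\sum_j\mathbb E\,c_j(X_j)^2\le2\ln m$.*

*(c) For each $z\in\Gamma$,*

$$\mathbb Ef(X)-f(z)\le\sum_j\langle\phi_j,p_j-\delta_{z_j}\rangle+\sqrt{2n\ln m}.$$

*Proof* By independence, $X[j,y]$ has the conditional law of $X$ given $X_j=y$. Apply (3) at the point $X[j,y]$, with comparison point $X[j,y']$, and take expectations. This gives

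$$\psi_j(y')-\psi_j(y)\ge\sum_i\Lambda_i^{j,y}\big(F_{ij}(y')-F_{ij}(y)\big)\ge\phi_j(y')-\phi_j(y)-c_j(y)|y'-y|,$$

which is (a). Statement (b) is the second part of Lemma 1.

For (c), apply (3) at $X$ with comparison point $z$:

$$\mathbb Ef(X)-f(z)\le\sum_j\mathbb E\big[F_{Ij}(X_j)-F_{Ij}(z_j)\big].$$

Condition the $j$th term on $X_j$. Since $|F_{ij}(X_j)-F_{ij}(z_j)|\le1$, this term is at most $\langle\phi_j,p_j-\delta_{z_j}\rangle+\mathbb Ec_j(X_j)$. By (b) and the Cauchy–Schwarz inequality, $\sum_j\mathbb Ec_j(X_j)\le\sqrt{2n\ln m}$. □

We want to replace $\phi_j$ by $\psi_j$ in (c). The obstacle is that (b) controls the scalars only on average, and a coordinate of the minimizer may have very small probability. We therefore add a correction that favours intervals of small probability.

For a strictly positive distribution $q$ on $\Gamma_j$, define

$$\beta_q(y)=\sum_{Q\ni y}\min\Big\{\frac{\varepsilon|Q|^{3/2}}{q(Q)},\,4|Q|\Big\},\qquad y\in\Gamma_j, \tag{4}$$

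where the sum runs over the dyadic intervals of levels $1,\dots,s$ that contain $y$. Since $\sum_{l\ge1}2^{-l/2}<5/2$, we have

$$0\le\beta_q\le4,\qquad\langle\beta_q,q\rangle\le\varepsilon\sum_{l=1}^s2^l\,2^{-3l/2}\le\tfrac52\varepsilon. \tag{5}$$

**Lemma 2** *Suppose that $h:\Gamma_j\to\mathbb R$ has a weak subgradient $(0,c(y))$ with $c(y)\le2$ at every $y$. Put $V=\sum_yq(y)c(y)^2$. Then, for every $z\in\Gamma_j$,*

$$h(z)-\langle h,q\rangle\le\beta_q(z)+\frac{5V}{2\varepsilon}.$$

*Proof* Let $Q_0\supset\dots\supset Q_s$ be the dyadic intervals containing $z$. Let $\bar h_l$ and $\bar c_l$ be the means of $h$ and $c$ under $q$ conditioned on $Q_l$. Then $\bar h_0=\langle h,q\rangle$ and $\bar h_s=h(z)$.

For $l\ge1$ and grid points $y\in Q_l$, $y'\in Q_{l-1}$, the weak subgradient inequality at $y$ gives $h(y)-h(y')\le2|Q_l|c(y)$. Averaging over $y$ and $y'$ yields

$$\bar h_l-\bar h_{l-1}\le2|Q_l|\bar c_l\le\min\Big\{2|Q_l|\sqrt{V/q(Q_l)},\,4|Q_l|\Big\}.$$

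By the arithmetic–geometric mean inequality,

$$2|Q_l|\sqrt{V/q(Q_l)}\le\frac{\varepsilon|Q_l|^{3/2}}{q(Q_l)}+\frac{|Q_l|^{1/2}V}{\varepsilon}.$$

Thus $\bar h_l-\bar h_{l-1}$ is at most the term of (4) at level $l$, plus $2^{-l/2}V/\varepsilon$. Sum over $l=1,\dots,s$. □

The next inequality plays the role of the subgradient inequality of convex analysis.

**Proposition 2** *For all strictly positive $p_1,\dots,p_n$ and every $z\in\Gamma$,*

$$\mathbb Ef(X)-f(z)\le\sum_j\langle\psi_j-\beta_{p_j},\,p_j-\delta_{z_j}\rangle+3\varepsilon n+\frac{6\ln m}{\varepsilon}. \tag{6}$$

*Proof* By Proposition 1(a), Lemma 2 applies to $h=\psi_j-\phi_j$ and $q=p_j$, with $V_j=\mathbb Ec_j(X_j)^2$. Together with (5), it gives

$$\begin{aligned}
\langle\phi_j,p_j-\delta_{z_j}\rangle
&\le\langle\psi_j,p_j-\delta_{z_j}\rangle+\beta_{p_j}(z_j)+\frac{5V_j}{2\varepsilon}\\
&\le\langle\psi_j-\beta_{p_j},p_j-\delta_{z_j}\rangle+\frac{5\varepsilon}2+\frac{5V_j}{2\varepsilon}.
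\end{aligned}$$

Insert this into Proposition 1(c). The claim follows from $\sum_jV_j\le2\ln m$ and $\sqrt{2n\ln m}\le\varepsilon n/2+\varepsilon^{-1}\ln m$. □

The direction in (6) is estimated as follows.

**Algorithm 1** Computing a search direction at $p=(p_1,\dots,p_n)$.

1. Draw $x\in\Gamma$ with independent coordinates $x_j\sim p_j$.
2. For each $j$ and each $y\in\Gamma_j$, set $g_j(y)=f(x[j,y])-f(x)-\beta_{p_j}(y)$.
3. Return $x$ and $g=(g_1,\dots,g_n)$.

Algorithm 1 uses at most $nM+1$ values of $f$, and $-5\le g_j(y)\le1$. The expectation of $g_j$ differs from $\psi_j-\beta_{p_j}$ by a constant function, which has no effect in (6).

## 4 Weak subgradient methods for global minimization

The first method updates the distributions $p_j$ along the direction of Algorithm 1. It solves no subproblems and performs no line search.

**Algorithm 2** Method on product distributions.

1. Let each $p_j^0$ be uniform on $\Gamma_j$. Set $\alpha=\varepsilon/3$ and $K=\lceil3\varepsilon^{-2}\ln M\rceil$.
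2. For $k=0,\dots,K-1$, apply Algorithm 1 at $p^k$ to obtain $x^k$ and $g^k$, and set
$$p_j^{k+1}(y)=\frac{p_j^k(y)\,e^{-\alpha g_j^k(y)}}{\sum_{y'}p_j^k(y')\,e^{-\alpha g_j^k(y')}} .$$
3. Return the point $x^{best}$ with the least value among $x^0,\dots,x^{K-1}$.

### 4.1 Convergence analysis for the method on product distributions

**Theorem 1** *Let Assumption 1 hold and let $\varepsilon\in(0,1]$. Algorithm 2 uses $O(n\varepsilon^{-3}\ln(2/\varepsilon))$ values of $f$, and*

$$\mathbb Ef(x^{best})-f^*\le6\Big(\varepsilon n+\frac{\ln m}{\varepsilon}\Big).$$

*Proof* Choose $z\in\Gamma$ within $1/M$ of a minimizer in every coordinate. Then $f(z)\le f^*+\varepsilon n/2$.

The values of $g_j^k$ lie in an interval of length 6. Hoeffding's lemma therefore gives

$$\ln\sum_yp_j^k(y)e^{-\alpha g_j^k(y)}\le-\alpha\langle g_j^k,p_j^k\rangle+\tfrac92\alpha^2 .$$

Consequently,

$$\ln p_j^{k+1}(z_j)-\ln p_j^k(z_j)\ge\alpha\langle g_j^k,p_j^k-\delta_{z_j}\rangle-\tfrac92\alpha^2 .$$

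Sum over $k$, using $p_j^0(z_j)\ge1/M$ and $p_j^K(z_j)\le1$. For every $j$ we obtain

$$\frac1K\sum_{k=0}^{K-1}\langle g_j^k,p_j^k-\delta_{z_j}\rangle\le\frac{\ln M}{\alpha K}+\frac92\alpha\le\frac52\varepsilon .$$

Now apply (6) conditionally on $p^k$ and average over $k$. This gives

$$\frac1K\sum_{k=0}^{K-1}\mathbb Ef(x^k)-f(z)\le\frac52\varepsilon n+3\varepsilon n+\frac{6\ln m}{\varepsilon},$$

and the error bound follows. The number of evaluations is at most $K(nM+1)$, where $M<4/\varepsilon$. □

**Corollary 1** *Let Assumption 1 hold. Run Algorithm 2 with $\varepsilon=2^{-l}$ for $l=0,\dots,\lceil\frac12\log_2n\rceil$, and keep the best point. This uses $O(n^{5/2}\ln n)$ values, requires no knowledge of $m$, and has expected error at most $13\sqrt{n\ln m}$.*

*Proof* If $\ln m>n$, every feasible point satisfies the bound. Otherwise, one of the listed values of $\varepsilon$ lies within a factor $\sqrt2$ of $\sqrt{(\ln m)/n}$. For that run, Theorem 1 gives the constant $6(\sqrt2+1/\sqrt2)<13$. The evaluation bounds grow geometrically in $l$, and the last one is $O(n^{5/2}\ln n)$. □

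**Remark 2** The result is stable under Lipschitz perturbations. Suppose that $f=f_0+h$, where $f_0$ satisfies Assumption 1 and the $\ell_1$ Lipschitz constants of $f$ and $h$ are at most $1$ and $\kappa$. Passing from $f_0$ to $f$ changes each side of (6) by at most $\kappa n$. Theorem 1 therefore holds with the additional term $2\kappa n$.

### 4.2 Convergence analysis for the original weak subgradient method

We now consider Algorithms 1 and 2 of [13] with a constant stepsize. We set the geometric factor in their finite differences to 1, as in most of their experiments, and draw their sign vector at random.

At the point $x^k$, draw a fresh $e$ uniformly from $\{-1,1\}^n$. Put $y^0=x^k$ and $y^j=x^k+\lambda(e_1,\dots,e_j,0,\dots,0)$. The iteration is

$$D_j=\frac{f(y^j)-f(y^{j-1})}{\lambda e_j},\qquad v_j=D_j+\frac c{e_j},\qquad x^{k+1}=\mathcal P_{\mathbb X}[x^k-\alpha v], \tag{7}$$

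where $\mathcal P_{\mathbb X}$ is the projection onto $\mathbb X=[0,1]^n$. The points $y^j$ may leave the box. In this subsection we therefore assume that $f$ is defined and 1-Lipschitz in the $\ell_1$ norm on $\mathbb R^n$, as it is in (2).

Given $T\in(0,1]$, set

$$\theta=\frac{\theta_0T}{n^3},\qquad\lambda=\theta^2,\qquad c=n^3\theta^{-16},\qquad\alpha=\frac{2T}{c^2},\qquad K=\lceil\theta^{-16}/\alpha\rceil, \tag{8}$$

where $\theta_0\le1/2$ is a small absolute constant. Below, $C$ denotes absolute constants that do not depend on $\theta_0$.

**Theorem 2** *Let $f$ be as above and satisfy Assumption 1 on $[0,1]^n$. For every $T\in(0,1]$ and every $x^0\in\mathbb X$, the iteration (7) with parameters (8) satisfies*

$$\mathbb E\min_{k<K}f(x^k)-f^*\le nT\ln\frac2T+\frac5T\,e^{1/T}\sqrt{n\ln m}.$$

*In particular, if $R=\ln(n/\ln m)\ge4$, the choice $T=4/R$ gives error $O(n\ln R/R)$ with $K$ polynomial in $n$.*

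Here $K=O(n^{150}T^{-49})$, so the theorem is only a qualitative statement. The proof shows that the time-averaged law of the iterates is close to an approximate equilibrium density, and that every such density is nearly optimal.

Let $\nu$ be the average of the laws of $x^0,\dots,x^{K-1}$. Let $b(x)$ be the expectation of $D$ given $x^k=x$. Then $|b_j|\le1$, and $b_j$ is $(2/\lambda)$-Lipschitz in the $\ell_1$ norm. Averaging over $e_j$ turns $D_j$ into a central difference. Hence

$$b_j=\partial_jf_j,\qquad|f_j-f|\le n\lambda, \tag{9}$$

where $f_j(x)=\mathbb Ef(x+\lambda(e_1,\dots,e_{j-1},\zeta,0,\dots,0))$ and $\zeta$ is uniform on $[-1,1]$ and independent of $e$.

**Lemma 3** *Let $\Psi\in C^3(\mathbb R^n)$ be even and 2-periodic in each variable, with all partial derivatives of orders $0$ to $3$ bounded by 1. Then*

$$\Big|\int\big(T\Delta\Psi-\langle b,\nabla\Psi\rangle\big)\,d\nu\Big|\le C\theta^{16}.$$

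*Proof* Put $\tau=\alpha c=2T/c$. Then $\tau^2=2T\alpha$ and $\alpha\le\tau\le1/16$. The step $\xi=x^{k+1}-x^k$ satisfies $|\xi_j|\le2\tau$. Let $E_j=\{x:x_j\notin[2\tau,1-2\tau]\}$.

We first bound $\nu(E_j)$. Let $\chi'$ be piecewise linear, with values $0,1,-1,0$ at $-2\tau,\,4\tau,\,1-4\tau,\,1+2\tau$, and zero outside this range. Its primitive $\chi$ is 1-Lipschitz and does not decrease under projection onto $[0,1]$. Also, $\chi''\ge-4$ almost everywhere, and $\chi''=1/(6\tau)$ on the two end intervals. Therefore

$$\mathbb E[\chi(x_j^{k+1})-\chi(x_j^k)\mid x^k]\ge\frac\tau{12}\mathbf 1_{E_j}(x^k)-2\tau^2-\alpha .$$

Summing over $k$ gives $\tau\nu(E_j)/12\le5\alpha+1/K\le6\alpha$. Thus $\nu(E_j)\le72/c$.

If $x^k$ lies in no $E_j$, then $\xi=-\alpha D-\tau e$. Conditionally on $x^k$, we have $\mathbb E\xi=-\alpha b$ and $\mathbb E\xi_i\xi_j=\tau^2\mathbf 1_{i=j}+O(\alpha\tau)$. Taylor's formula gives

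$$\mathbb E[\Psi(x^{k+1})-\Psi(x^k)\mid x^k]=\alpha\big(T\Delta\Psi-\langle b,\nabla\Psi\rangle\big)(x^k)+O(n^3\alpha\tau).$$

If $x^k$ lies in some $E_j$, the same identity holds with error $O(n^2\alpha)$. Indeed, $\partial_j\Psi$ vanishes when $x_j\in\{0,1\}$, so $|\partial_j\Psi(x^k)|\le2\tau$ whenever $x^k\in E_j$. The other coordinates have $|\mathbb E\xi_j|\le\alpha$, and the second-order remainder is $O(n^2\tau^2)$.

Sum over $k$ and divide by $\alpha K$. The resulting bound is $2/(\alpha K)+Cn^3\tau+Cn^3/c\le C\theta^{16}$. □

**Proposition 3** *If $\theta_0$ is small enough, there is a positive Lipschitz probability density $\rho$ on $\mathbb X$ such that*

$$\int f\,d\nu\le\int f\rho+1,\qquad\int\|T\nabla\rho+\rho\nabla f\|_1\le1. \tag{10}$$

*Proof* We unfold the box to the torus $\mathbb T=(\mathbb R/2\mathbb Z)^n$. For $y\in\mathbb T$, let $|y|\in\mathbb X$ be the vector of coordinatewise distances to $2\mathbb Z$. Write $\tilde f(y)=f(|y|)$, $\tilde f_j(y)=f_j(|y|)$ and $\tilde b_j=\partial_j\tilde f_j$.

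Let $X\sim\nu$, and take independent uniform signs $\varsigma_j$. Put $Z_j=\varsigma_jX_j$ and $B_j=\varsigma_jb_j(X)$. For $\Psi\in C^3(\mathbb T)$, apply Lemma 3 to the average of $\Psi$ over sign changes. This gives

$$\big|\mathbb E[T\Delta\Psi(Z)-\langle B,\nabla\Psi(Z)\rangle]\big|\le C\theta^{16}\|\Psi\|_{C^3}, \tag{11}$$

where $\|\Psi\|_{C^3}$ is the largest supremum of a partial derivative of order at most 3.

Let $G$ be an independent standard Gaussian vector, and let $\gamma_\sigma$ be the density of $\sigma G$ on $\mathbb T$. For $\theta^3\le\sigma\le1$, define

$$q_\sigma=\mathbb E\gamma_\sigma(\cdot-Z),\qquad J_\sigma=\mathbb E[B\,\gamma_\sigma(\cdot-Z)].$$

Then $|J_{\sigma,j}|\le q_\sigma$ and $|\ln q_\sigma|\le Cn/\sigma^2$.

Let $U$ be smooth on $\mathbb T$ with $|\partial_jU|\le1$ for all $j$. Put $\varphi=T\ln q_\sigma+U-U(0)$. The function $\Psi=\gamma_\sigma*\varphi$ has $\|\Psi\|_{C^3}\le Cn\sigma^{-5}$. So (11) and integration by parts give

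$$\Big|\int\langle T\nabla q_\sigma+J_\sigma,\nabla\varphi\rangle\Big|\le Cn\theta .$$

Here $T\nabla q_\sigma+J_\sigma=q_\sigma\nabla\varphi+(J_\sigma-q_\sigma\nabla U)$, and each coordinate of the last bracket is at most $2q_\sigma$ in absolute value. Young's inequality yields

$$\int q_\sigma\|\nabla\varphi\|_2^2\le Cn\theta+2\int\|J_\sigma-q_\sigma\nabla U\|_1 .$$

By the Cauchy–Schwarz inequality,

$$\Big(\int\|T\nabla q_\sigma+q_\sigma\nabla U\|_1\Big)^2\le Cn^2\theta+2n\int\|J_\sigma-q_\sigma\nabla U\|_1. \tag{12}$$

We use (12) twice. First take $U=0$ and $\sigma=\theta^3$. The density $\hat q=q_{\theta^3}$ of $\hat Z=Z+\theta^3G$ then satisfies

$$\int\|\nabla\hat q\|_1\le Cn/T. \tag{13}$$

Next take $U=\gamma_\theta*\tilde f$ and $\sigma^2=\theta^6+\theta^2$. Write $q=q_\sigma=\gamma_\theta*\hat q$ and $J=J_\sigma=\mathbb E[B\gamma_\theta(\cdot-\hat Z)]$. We compare $J_j$ with $q\,\partial_jU$ in three steps.

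(i) By (13), the density of $\hat Z_j$ is at most $Cn/T$. Outside an event of probability at most $Cn\theta/T$, the point $\hat Z_j$ is farther than $\theta$ from the integers and $\theta^3|G_j|\le\theta$. In that case $\tilde b_j(\hat Z)=\varsigma_jb_j(|\hat Z|)$, which differs from $B_j$ by at most $(2/\lambda)\theta^3\|G\|_1=2\theta\|G\|_1$. Hence

$$\|J_j-\gamma_\theta*(\tilde b_j\hat q)\|_{L^1}\le\mathbb E|B_j-\tilde b_j(\hat Z)|\le Cn\theta/T.$$

(ii) Since $|\tilde b_j|\le1$, estimate (13) gives

$$\|\gamma_\theta*(\tilde b_j\hat q)-(\gamma_\theta*\tilde b_j)\,q\|_{L^1}\le2\,\mathbb E\|\hat q(\cdot-\theta G)-\hat q\|_{L^1}\le Cn\theta/T.$$

(iii) By (9),

$$|\gamma_\theta*\tilde b_j-\partial_jU|=|\partial_j\gamma_\theta*(\tilde f_j-\tilde f)|\le n\lambda/\theta=n\theta .$$

Together these give $\int\|J-q\nabla U\|_1\le Cn^2\theta/T$. By (12) and (8),

$$\int_{\mathbb T}\|T\nabla q+q\nabla U\|_1\le C\sqrt{\theta_0}.$$

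Both $q$ and $U$ are even in each variable, and $|U-f|\le n\theta$ on $\mathbb X$. Let $\rho$ be the probability density on $\mathbb X$ proportional to $qe^{(U-f)/T}$. Then

$$\Big|\ln\frac{\rho}{2^nq}\Big|\le\frac{2n\theta}T,\qquad T\nabla\rho+\rho\nabla f=\frac\rho q\,(T\nabla q+q\nabla U).$$

It follows that $\int_{\mathbb X}\|T\nabla\rho+\rho\nabla f\|_1\le C\sqrt{\theta_0}$. Since the oscillation of $f$ on $\mathbb X$ is at most $n$, we also have

$$\Big|\int f\,d\nu-\int f\rho\Big|\le n\sigma+Cn^2\theta/T\le C\theta_0 .$$

A small enough $\theta_0$ gives (10). □

**Proposition 4** *Under Assumption 1, every positive Lipschitz probability density $\rho$ on $\mathbb X$ with $\int\|T\nabla\rho+\rho\nabla f\|_1\le1$ satisfies*

$$\int f\rho-f^*\le nT\ln\frac2T+\frac2T\,e^{1/T}\big(\sqrt{2n\ln m}+1\big).$$

*Proof* We first show that a 1-Lipschitz function $\phi$ and a Lipschitz probability density $q$ on $[0,1]$ satisfy

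$$\int\phi q-\min\phi\le T\ln\frac2T+\frac{e^{1/T}}T\int|Tq'+q\phi'|. \tag{14}$$

Assume $\min\phi=0$, and denote the last term of (14) by $\eta$. The function $u=qe^{\phi/T}$ has $\int|u'|\le\eta$, so $\|q-u(0)e^{-\phi/T}\|_{L^1}\le\eta$. Let $\pi=e^{-\phi/T}/N$ be the normalized density. Then $\|q-\pi\|_{L^1}\le2\eta$, and $0\le\phi\le1$ gives $\int\phi q\le\int\phi\pi+\eta$.

Since $\int\pi\ln\pi\ge0$, we have $\int\phi\pi\le-T\ln N$. Finally, $N\ge\int_0^1e^{-t/T}dt\ge T/2$. This proves (14).

Let $x^*$ be a minimizer of $f$. Subtract constants so that $F_{ij}(x_j^*)=0$, and hence $|F_{ij}|\le1$. Draw $X\sim\rho$, and then $I\sim\omega(X)$. By (3),

$$\mathbb Ef(X)-f^*\le\sum_j\mathbb EF_{Ij}(X_j). \tag{15}$$

Inequality (3) also says that $x$ minimizes $f-\sum_i\omega_i(x)F_i$. Thus $\partial_jf(x)=\sum_i\omega_i(x)F_{ij}'(x_j)$ almost everywhere.

Fix $j$, and put $W=(X_1,\dots,X_{j-1})$. Let $q_w$ be the density of $X_j$ given $W=w$. Let $\Lambda^w$ and $\Lambda^{w,y}$ be the laws of $I$ given $W=w$ and given $(W,X_j)=(w,y)$. Define

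$$\phi_w=\sum_i\Lambda_i^wF_{ij},\qquad d_j=\mathbb E\|\Lambda^{W,X_j}-\Lambda^W\|_1,\qquad r_j=(T\partial_j\ln\rho+\partial_jf)(X).$$

Differentiating the marginal density under the integral sign gives, for almost all $(w,y)$,

$$T\frac{q_w'(y)}{q_w(y)}+\phi_w'(y)=\mathbb E[r_j\mid W=w,X_j=y]+\sum_i(\Lambda_i^w-\Lambda_i^{w,y})F_{ij}'(y).$$

Hence $\mathbb E\int|Tq_W'+q_W\phi_W'|\le\mathbb E|r_j|+d_j$. Since $\min\phi_w\le\phi_w(x_j^*)=0$, inequality (14) yields

$$\mathbb EF_{Ij}(X_j)\le\mathbb E\phi_W(X_j)+d_j\le T\ln\frac2T+\frac2T\,e^{1/T}\big(\mathbb E|r_j|+d_j\big).$$

By hypothesis, $\sum_j\mathbb E|r_j|\le1$. By Lemma 1 and the Cauchy–Schwarz inequality, $\sum_jd_j\le\sqrt{2n\ln m}$. Substitution into (15) proves the claim. □

*Proof of Theorem 2* We have $\mathbb E\min_{k<K}f(x^k)\le\int f\,d\nu$. Combine Propositions 3 and 4. The bounds $\sqrt{n\ln m}\ge1.17$ and $e^{1/T}/T\ge e$ absorb the additive constants into the factor 5. For $T=4/R$, the two terms of the bound are $O(n\ln R/R)$ and $O(nRe^{-R/4})$. Since $1/T\le\ln(2n)$, the number $K$ is polynomial in $n$. □

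## 5 Lower Bounds

We now show that the error in Corollary 1 has the right order, even for cones with a common vertex and a common scalar.

**Theorem 3** *Let $n\ge2$ and $n^{10}\le m\le e^n$. Consider any randomized algorithm that makes at most $m^{1/4}/4$ queries in $[0,1]^n$ and returns a feasible point $\hat x$. Each query may return both the value of $f$ and one active cone. Then there is a function of the form (2), with at most $m$ cones, for which*

$$\mathbb Ef(\hat x)-f^*\ge\tfrac1{40}\sqrt{n\ln m}.$$

*Proof* Put $r=\sqrt{n\ln m}$. The hypotheses imply $n\ge36$ and $35\le r\le n$. Let $t$ be the largest integer not exceeding $r$ that has the parity of $n$.

Let $a$ be uniform on $\{-1,1\}^n$, and let $w$ be a fixed vertex. The standard bound on binomial coefficients [11] gives

$$\mathbb P(\langle a,w\rangle=t)\ge\frac{e^{-nd(t/n)}}{n+1},\qquad d(s)=\sum_{k\ge1}\frac{s^{2k}}{2k(2k-1)}\le s^2\ln2\quad(0\le s\le1).$$

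This probability is at least $m^{-\ln2}/(n+1)$. The probability that $m$ independent copies of $a$ all have $\langle a,w\rangle<t$ is therefore at most

$$\exp\big(-m^{1-\ln2}/(n+1)\big)\le\exp\big(-n^3/(n+1)\big)<2^{-n}.$$

So there is a set $A\subset\{-1,1\}^n$ with $|A|\le m$ and $\max_{a\in A}\langle a,w\rangle\ge t$ for every vertex $w$.

For a nonempty subset $A'\subset A$ and $u\in[-1,1]^n$, define

$$H_{A'}(u)=\max_{a\in A'}\langle a,u\rangle+n-\|u\|_1 .$$

The function $f(x)=\frac14H_{A'}(2x-\mathbf 1)$ has the form (2). Fix an order on $A$, and let the oracle return the first active cone. A vertex $w$ nearest to $u$ satisfies $\|w-u\|_1=n-\|u\|_1$. Hence $H_A\ge t$ on the whole cube.

Now draw a uniform vertex $z$, and put $A_z=\{a\in A:\langle a,z\rangle\le r/\sqrt2\}$. This set is nonempty, because some $a\in A$ has $\langle a,-z\rangle\ge t$. Also, $H_{A_z}(z)\le r/\sqrt2$. By Hoeffding's inequality, each fixed $a\in A$ lies outside $A_z$ with probability at most $e^{-r^2/(4n)}=m^{-1/4}$.

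Fix the random seed of the algorithm and run it on the instance $A$. Record the first active cone at each query and at the output. At most $m^{1/4}/4+1\le m^{1/4}/2$ cones are recorded. With probability at least $1/2$ over $z$, all of them belong to $A_z$.

In that case, the run on $A_z$ has the same replies and the same output, and $H_{A_z}=H_A\ge t$ at this output. Its error for $H_{A_z}$ is then at least

$$t-r/\sqrt2\ge(1-1/\sqrt2)\,r-2\ge r/5 .$$

For $f$, the error averaged over $z$ and the seed is at least $\frac12\cdot\frac14\cdot\frac r5=r/40$. Some fixed $z$ attains this bound. □

**Corollary 2** *Consider the class (2), with access to function values only.*

*(a) There is an absolute constant $C$ with the following property. If $n^{10}\le m\le e^n$ and $Cn^{5/2}\ln n\le N\le m^{1/4}/4$, then the best worst-case expected error with $N$ evaluations is $\Theta(\sqrt{n\ln m})$.*

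*(b) For a sequence $m=m(n)$, polynomially many evaluations suffice for worst-case expected error $o(n)$ if and only if $\ln m=o(n)$.*

*Proof* Part (a) and the sufficiency in (b) follow from Corollary 1 and Theorem 3. If $\ln m\ge\kappa n$ along a subsequence, with $0<\kappa\le1$, apply Theorem 3 with $\lfloor e^{\kappa n}\rfloor$ cones. Every polynomial budget then leaves an error of order $n$ along that subsequence. □

**Remark 3** For $m=O(n)$ there is a computational barrier, even when the cones are given explicitly. Charikar, Newman and Nikolov [9] proved that, for $O(n)$ subsets of an $n$-element set, it is NP-hard to distinguish discrepancy zero from discrepancy $\Omega(\sqrt n)$. Let $a_i$ be the incidence vectors of the subsets, and consider

$$\max_i|\langle a_i,u\rangle|+n-\|u\|_1,\qquad u\in[-1,1]^n .$$

Rounding $u$ to a nearest vertex does not increase this maximum of cones, so its minimum is the discrepancy. Achieving error $o(\sqrt n)$ is therefore NP-hard. In this range, Corollary 1 is within a factor $O(\sqrt{\ln n})$ of that barrier.

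## 6 Conclusion

For maxima of $\ell_1$ cones, and of separable Lipschitz functions in general, the number of pieces determines whether polynomially many function values give global error $o(n)$. The attainable error is $O(\sqrt{n\log m})$. This order is optimal for polynomial budgets whenever $m$ is superpolynomial and at most $e^n$. The original weak subgradient method, with random signs, also achieves error $o(n)$ throughout the range $\ln m=o(n)$, although our bounds for it are much weaker.

The results are theoretical, and no numerical tests are reported. Three questions remain open. The first is whether values alone give a dimension-free error in polynomial time when $m$ is fixed. The second is the corresponding theory for Euclidean cones, which are not separable. The third is the true iteration complexity of (7) on the class (2).

## References

1. Abe, N., Long, P.M.: Associative reinforcement learning using linear probabilistic concepts. In: Proc. ICML, 3–11 (1999)
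2. Aubin, J.-P., Ekeland, I.: Estimates of the duality gap in nonconvex optimization. Math. Oper. Res. **1**, 225–245 (1976)
3. Austin, T.: The structure of low-complexity Gibbs measures on product spaces. Ann. Probab. **47**, 4002–4023 (2019)
4. Azimov, A., Gasimov, R.: On weak conjugacy, weak subdifferentials and duality with zero gap in nonconvex optimization. Int. J. Appl. Math. **1**, 171–192 (1999)
5. Bagirov, A., Karasözen, B., Sezer, M.: Discrete gradient method: derivative-free method for nonsmooth optimization. J. Optim. Theory Appl. **137**, 317–334 (2008)
6. Balasubramanian, K., Chewi, S., Erdogdu, M.A., Salim, A., Zhang, S.: Towards a theory of non-log-concave sampling: first-order stationarity guarantees for Langevin Monte Carlo. In: Proc. COLT (2022)
7. Bonnans, J.F., Liu, K., Oudjane, N., Pfeiffer, L., Wan, C.: Large-scale nonconvex optimization: randomization, gap estimation, and numerical resolution. arXiv:2204.02366
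8. Cesa-Bianchi, N., Lugosi, G.: Prediction, Learning, and Games. Cambridge University Press (2006)
9. Charikar, M., Newman, A., Nikolov, A.: Tight hardness results for minimizing discrepancy. In: Proc. SODA, 1607–1614 (2011)
10. Chizat, L.: Mean-field Langevin dynamics: exponential convergence and annealing. Trans. Mach. Learn. Res. (2022)
11. Cover, T.M., Thomas, J.A.: Elements of Information Theory, 2nd edn. Wiley (2006)
12. Dey, S.S., Xu, J.: Asymptotically strong dual of smooth nonconvex problems: a smooth Shapley–Folkman perspective. arXiv:2601.19003
13. Dinc Yalcin, G., Kasimbeyli, R.: Weak subgradient algorithm for solving nonsmooth nonconvex unconstrained optimization problems. Manuscript
14. Dubois-Taine, B., d'Aspremont, A.: Frank–Wolfe meets Shapley–Folkman: a systematic approach for solving nonconvex separable problems with linear constraints. arXiv:2406.18282
15. Dudley, R.M.: The sizes of compact subsets of Hilbert space and continuity of Gaussian processes. J. Funct. Anal. **1**, 290–330 (1967)
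16. Gelfand, S.B., Mitter, S.K.: Recursive stochastic algorithms for global optimization in $\mathbb R^d$. SIAM J. Control Optim. **29**, 999–1018 (1991)
17. Kerdreux, T., Colin, I., d'Aspremont, A.: An approximate Shapley–Folkman theorem. arXiv:1712.08559
18. Liu, K., Mohanty, S., Raghavendra, P., Rajaraman, A., Wu, D.X.: Locally stationary distributions: a framework for analyzing slow-mixing Markov chains. arXiv:2405.20849
19. Nemirovski, A.S., Yudin, D.B.: Problem Complexity and Method Efficiency in Optimization. Wiley (1983)
20. Ozgul, G., Herman, D., Kim, J.L., Sureshbabu, S.H., Chakrabarti, S.: Learning rate decay can exponentially accelerate SGD for global optimization of nonconvex functions. arXiv:2611.12769
21. Raghavan, P., Thompson, C.D.: Randomized rounding: a technique for provably good algorithms and algorithmic proofs. Combinatorica **7**, 365–374 (1987)
22. Rubinstein, R.Y.: The cross-entropy method for combinatorial and continuous optimization. Methodol. Comput. Appl. Probab. **1**, 127–190 (1999)
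23. Russo, D., Zou, J.: How much does your data exploration overfit? Controlling bias via information usage. IEEE Trans. Inf. Theory **66**, 302–323 (2020)
24. Udell, M., Boyd, S.: Bounding duality gap for separable problems with linear constraints. Comput. Optim. Appl. **64**, 355–378 (2016)
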